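# A Dilation Proof of the Cramér–Rao Bound for Bayesian Risk with Bregman Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Cramér–Rao type bound of Dytso, Fauß and Poor for Bayesian risks with Bregman loss. The proof compares the posterior density with its dilation about the estimate. It needs no variational characterization of the risk and no integration by parts, and it places no conditions on moments or on decay at infinity. A transposition in the original formula for the weight matrix is also corrected.

## I. Introduction

Lower bounds on a Bayesian risk show how accurately a signal can be recovered from noisy data. For the squared error, a standard choice is the Bayesian *Cramér–Rao* (CR) bound of van Trees [1], a member of the *Weinstein–Weiss* family [2]. Dytso, Fauß and Poor [3, Theorem 3] extended it to losses given by *Bregman divergences* (BDs); see also [4].

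Their proof, which is the only one known to us, writes the BD as a weighted square, derives a variational formula for the risk, and inserts the score into that formula. Most of the calculation then goes into showing that the expected inner product of the error and the score equals $-n$, where $n$ is the dimension. This is done by integration by parts, as in the classical and recent proofs for the squared error [5]–[7]. That step requires control of boundary terms at infinity and of integrals of signed functions.

This paper avoids the identity. It is enough to know that the *absolute value* of the inner product has mean at least $n$. That follows from the fact that contracting the graph of a density by a factor of two leaves mass $2^{-n}$.

The paper is organized as follows:

- Section II recalls BDs and computes the weight matrix that appears in the bound.
- Section III proves the dilation inequality and deduces the CR bound.
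- Section IV compares the result with [3]. It shows that the hypotheses of [3] imply ours, that the weight printed in [3] must be corrected, and which steps have been removed.

*Notation.* For a symmetric positive semidefinite matrix $\mathsf A$, write $\|z\|_{\mathsf A}^2=z^T\mathsf Az$. The Hessian of $\phi$ is $\mathsf H_\phi$. The set $\Omega\subseteq\mathbb R^n$ is closed and convex, with nonempty interior $\Omega^\circ$ and boundary $\partial\Omega$.

The fundamental theorem of calculus (FTC) is used in the following form [8, Theorem 7.21]: if $q$ is continuous on $[a,b]$ and differentiable on $(a,b)$, then $q(b)-q(a)=\int_a^b q'$ whenever $q'$ is integrable. This includes every monotone such $q$.

## II. Bregman Loss and Its Weight Matrix

**Definition 1.** *(Bregman Divergence.)* For a strictly convex, twice differentiable function $\phi:\Omega\to\mathbb R$, set

$$
\ell_\phi(u,v)=\phi(u)-\phi(v)-\langle u-v,\nabla\phi(v)\rangle .
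$$

The associated *weight matrix* is

$$
\mathsf\Delta_\phi(u,v)=\int_0^1(1-t)\,\mathsf H_\phi\big(v+t(u-v)\big)\,dt. \tag{1}
$$

The next lemma is Taylor's formula. The idea of using it in this problem comes from [3].

**Lemma 1.** *(The Loss as a Weighted Square.)* Whenever the integral in (1) exists,

$$
\ell_\phi(u,v)=\|u-v\|^2_{\mathsf\Delta_\phi(u,v)} .
$$

*Proof.* Put $z=u-v$. The function $t\mapsto\ell_\phi(u,v+tz)$ equals $\ell_\phi(u,v)$ at $t=0$ and vanishes at $t=1$. Its derivative is $-(1-t)\,z^T\mathsf H_\phi(v+tz)z\le 0$. Apply the FTC. ∎

## III. The CR Bound via Dilation

### A. A Dilation Inequality

Call a probability density $p$ on $\Omega$ *regular* if it is differentiable on $\Omega^\circ$ and tends to zero at every point of $\partial\Omega$. When $n\ge2$, one exceptional boundary point is allowed; this serves only to match the hypotheses of [3]. Both $p$ and $\nabla p$ are set to zero outside $\Omega^\circ$.

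**Lemma 2.** *(Dilation Inequality.)* If $p$ is regular and $v\in\mathbb R^n$, then

$$
K:=\int|\langle x-v,\nabla p(x)\rangle|\,dx\ \ge\ n .
$$

*Proof.* For almost every $z$, the segment from $v+z$ to $v+2z$ misses the exceptional point, and then

$$
p(v+z)-p(v+2z)\le\int_1^2|\langle z,\nabla p(v+tz)\rangle|\,dt. \tag{2}
$$

Indeed, (2) is trivial if $v+z\notin\Omega^\circ$ or if the right side is infinite. Otherwise, apply the FTC along the segment, stopping early if it reaches $\partial\Omega$, where $p=0$.

Integrate (2) over $z\in\mathbb R^n$. Tonelli's theorem and the substitution $x=v+tz$ give

$$
1-2^{-n}\ \le\ K\int_1^2t^{-n-1}\,dt\ =\ \frac Kn\,(1-2^{-n}). \qquad ∎
$$

**Remark 1.** Neither this inequality nor the device used to prove it is new. Lemma 2 is a version of the $L^1$ Hardy-type inequality for the operator $x\cdot\nabla$; see Ozawa and Sasaki [9] and Balinsky et al. [10, Theorem 1]. Integrating along rays and rescaling is a known proof of Hardy's inequality; see Ioku [11], who credits Peral and Vázquez. Deducing uncertainty principles from Hardy inequalities is also standard [12]. The contribution here is to apply these ideas to the posterior, with the estimate as the center of dilation.

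### B. The Bound

Let $X\in\Omega$ and $Y$ have a joint density $f_{YX}$, taken with respect to Lebesgue measure in $x$ and any $\sigma$-finite measure in $y$. In particular, $Y$ may be discrete. Let $p_y$ be the posterior density of $X$ given $Y=y$, and let $g$ be a measurable estimator with values in $\Omega$. Denote the error, the score and the weight by

$$
Z=X-g(Y),\qquad S=\nabla_X\log f_{YX}(Y,X)=\frac{\nabla p_Y(X)}{p_Y(X)},\qquad \mathsf\Delta=\mathsf\Delta_\phi(X,g(Y)).
$$

As in [3], the bound presupposes that $\mathsf\Delta$ exists and is invertible almost surely. By convexity, it is then positive definite.

**Theorem 1.** *(CR Bound for Bregman Loss.)* If $p_y$ is regular for almost every $y$, then

$$
\mathbb E\big[\ell_\phi(X,g(Y))\big]\ \ge\ \frac{n^2}{\mathbb E\Big[\big\|\mathsf\Delta_\phi^{-1/2}(X,g(Y))\,\nabla_X\log f_{YX}(Y,X)\big\|^2\Big]} . \tag{3}
$$

Either expectation may be infinite.

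*Proof.* The gradient of $p_y$ vanishes at the zeros of $p_y$, since these are minima. Hence Lemma 2 with $v=g(y)$ says that $\mathbb E\big[\,|\langle Z,S\rangle|\;\big|\;Y=y\big]\ge n$. In particular, the denominator in (3) is positive, so we may assume that both expectations in (3) are finite. Averaging over $y$ and applying the Cauchy–Schwarz inequality gives

$$
n^2\ \le\ \big(\mathbb E\,|\langle Z,S\rangle|\big)^2\ \le\ \mathbb E\big[\|Z\|_{\mathsf\Delta}^2\big]\;\mathbb E\big[\|S\|_{\mathsf\Delta^{-1}}^2\big]. \tag{4}
$$

The first factor is the risk, by Lemma 1, and the second is the denominator in (3). ∎

**Remark 2.** The proof uses $\phi$ only on the segment from $g(Y)$ to $X$. It therefore covers generators that are singular on $\partial\Omega$, such as the Poisson and binomial generators of [3], when $g$ takes values in $\Omega^\circ$.

**Remark 3.** Weakly differentiable posteriors are covered as well. Suppose that the zero extension of $p$ lies in $W^{1,1}_{\rm loc}(\mathbb R^n)$. Inequality (2) holds for the mollifications of $p$, and both of its sides converge in $L^1_{\rm loc}(dz)$. So (2) holds for $p$ and almost every $z$. Since $\nabla p=0$ almost everywhere on $\{p=0\}$, the rest of the argument is unchanged.

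## IV. Comparison with the Original Result

Statement and equation numbers for the original result refer to the arXiv version [3]. We have not compared them with the text of the journal version [4].

### A. The Regularity Conditions

In [3], the density is taken to be differentiable in $x$, and it is assumed that, for every $y$,

$$
\mathbb E[S\mid Y=y]=0,\qquad x\,f_{YX}(y,x)=0\quad\text{for }x\in\partial\Omega . \tag{5}
$$

Boundary values are understood as limits from the interior, as the integration by parts in [3] requires.

**Proposition 1.** *(The Original Conditions Suffice.)* Under (5), $p_y$ is regular for almost every $y$.

*Proof.* By the second condition, $p_y$ tends to zero at every boundary point other than the origin. This leaves only the case $n=1$ with $0\in\partial\Omega$. By symmetry, take $\Omega^\circ=(0,b)$ with $b\le\infty$.

The first condition says that $p_y'$ is integrable with integral zero. Hence the limits $p_y(0^+)$ and $p_y(b^-)$ exist and agree. The latter is zero by (5) if $b<\infty$, and by the integrability of $p_y$ if $b=\infty$. ∎

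### B. The Orientation of the Weight

Equation (10) of [3] prints the weight as $\int_0^1(1-t)\mathsf H_\phi((1-t)u+tv)\,dt$. In the notation of (1), this is $\mathsf\Delta_\phi(v,u)$, so it represents $\ell_\phi(v,u)$ rather than $\ell_\phi(u,v)$. With the printed weight, (3) is false.

**Example.** Let $\Omega=\mathbb R$ and $\phi(u)=u^2+u^4$. Let $X$ be standard normal, let $Y$ be independent of $X$, and take $g(Y)=\mathbb E[X|Y]=0$. Then (5) holds, $S=-X$, and the risk is $\mathbb E[X^2+X^4]=4$.

The printed weight equals $1+3X^2$. Since $s\mapsto s/(1+3s)$ is strictly concave on $[0,\infty)$, Jensen's inequality gives

$$
\mathbb E\left[\frac{X^2}{1+3X^2}\right]<\frac14 .
$$

The printed lower bound therefore exceeds the risk.

Theorem 1 is thus [3, Theorem 3] with the intended Taylor weight. If the printed weight is kept instead, then (4) with $\mathsf\Delta=\mathsf\Delta_\phi(g(Y),X)$ proves the printed bound for the reversed risk $\mathbb E[\ell_\phi(g(Y),X)]$. Both corrections are covered by the same proof.

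### C. The Steps Removed

Both proofs use Taylor's formula to identify the weight, and both use the Cauchy–Schwarz inequality. The proof in [3] also goes through the following steps:

1. It establishes a variational formula for the risk, using matrix square roots and a change of test function.
2. It splits $\mathbb E\langle Z,S\rangle$ into $\mathbb E\langle X,S\rangle-\mathbb E\langle g(Y),S\rangle$.
3. It removes the second term by means of the zero-mean condition in (5).
4. It evaluates the first term coordinate by coordinate, using Fubini's theorem and integration by parts.

Here the first step is dropped, and the other three are replaced by the integration of (2). The only exchange of integrals involves a nonnegative function, and every segment is bounded. No integrability or behavior at infinity has to be checked.

Such checks are a real issue for the original route. Let $X$ be standard Cauchy and $Y=X+N$, with $N$ an independent standard normal. Take $g(y)=y$ and $\phi(u)=u^2$. Then $S=N-2X/(1+X^2)$, the conditions (5) hold, and (3) reads $1\ge 2/3$. However, $\mathbb E|XS|=\mathbb E|g(Y)S|=\infty$, so neither term in step 2 exists. The original argument needs an additional conditioning or truncation step, whereas Section III applies as written.

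**Remark 4.** The variational formula [3, Theorem 2] is no longer needed, but it can be read off from the second inequality in (4), essentially as in [3]. For any joint law with positive risk,

$$
\mathbb E[\ell_\phi(X,g(Y))]=\sup_\psi\frac{\big(\mathbb E\langle Z,\psi\rangle\big)^2}{\mathbb E\big[\|\psi\|^2_{\mathsf\Delta^{-1}}\big]},
$$

where $\psi=\psi(X,Y)$ ranges over the functions for which the ratio is defined. Replacing $S$ by $\psi$ in that inequality gives "$\ge$". Conversely, write $L=\|Z\|^2_{\mathsf\Delta}$ and take $\psi=\mathsf\Delta Z\,\mathbf 1\{L\le m\}$. For large $m$, the ratio equals $\mathbb E[L\,\mathbf 1\{L\le m\}]$, which increases to the risk. If the risk is finite, the equality case of Cauchy–Schwarz shows that the maximizers are the nonzero constant multiples of $\mathsf\Delta Z$.

## V. Conclusion

Once the loss is written as a weighted square, the CR bound for Bregman loss follows from one dilation of the posterior and the Cauchy–Schwarz inequality. The constant $n$ enters as the scaling exponent of Lebesgue measure. With the weight correctly oriented, the argument gives the bound of [3] in every dimension and for every estimator, under hypotheses implied by the original ones.
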